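# Necessary and Sufficient Conditions for the Predictive Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-filtered transformer reports predictive probabilities, and a predictive central limit theorem (CLT) turns them into a Gaussian approximation of its implicit posterior. Fortini, Ng, Petrone, Rousseau and Wei proved such a theorem at a known power rate, under sufficient conditions on the drift and volatility of the one-step updates. We give conditions that are necessary and sufficient, for any random matrix normalisation without large jumps. The posterior is asymptotically Gaussian exactly when its first two limiting moments are correct, no single update is large, and its scale does not rebound. No rate, integrability or one-step drift condition is assumed. At power rates, the criterion reduces to tightness and two conditions on what happens while the context doubles. For exactly Bayesian classifiers, with any prior on continuous positive class probabilities over a compact covariate space, it reduces to one condition: the epistemic covariance is asymptotically non-increasing. We also show that, whenever the CLT holds at an unknown power rate, the rate and covariance can be recovered from $O(\log n)$ forward passes.

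## 1 Introduction

Training a transformer by log-loss on sequences simulated from a Bayesian model drives its output towards the posterior predictive distribution of that model [17, 18]. Fortini et al. [9] call the result a *Bayes-filtered transformer* (BFT), and TabPFN [14] is a leading example. The network displays no posterior. If its predictions converge, however, the conditional law of their limit serves as one, and the spread of this law measures **epistemic** uncertainty. The main theorem of [9] gives conditions under which the law is asymptotically Gaussian. This paper determines when that conclusion is true.

The **Beta-Bernoulli** model shows what is at stake. Under a uniform prior, the probability of a further success is $\pi_n=(1+\sum_{i\le n}Y_i)/(n+2)$. It converges to a limit $\tilde\theta$, whose posterior is approximately $\mathcal N(\pi_n,\tilde\theta(1-\tilde\theta)/n)$. A trained network reports $g_n=\pi_n+\eta_n$ instead. If the error $\eta_n$ oscillates with amplitude $n^{-3/4}$, the Gaussian approximation survives. Yet each update $g_n-g_{n-1}$ now consists almost entirely of drift. The conditions of [9] fail at every rate, and the variance estimator used there diverges (Section 6).

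The same model suggests where to look. Its posterior variance, $\pi_n(1-\pi_n)/(n+3)$, decreases up to a factor $1+o(1)$. We show that, for an exact Bayesian rule, this alone forces the Gaussian shape.

**The supervised setting.** With covariates, the object of interest is a vector $F_n$ of predictive probabilities at finitely many test points. Information may reach these points at different and random speeds. We therefore standardise the posterior of $\tilde F=\lim_nF_n$ by a data-dependent matrix $\Sigma_n$.

**Contributions.**

- **An exact predictive CLT.** Theorem 5.1 characterises asymptotic normality for every normalisation without large jumps. Theorem 5.2 gives necessary and sufficient conditions for the conclusion of the main theorem of [9].
- **One condition for exact Bayes.** For the idealised BFT, the posterior is asymptotically Gaussian if and only if its covariance does not rebound (Theorem 5.3). Convergence of $n^\gamma\operatorname{Cov}(\tilde F\mid Z_{1:n})$ to a positive definite limit is therefore enough.
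- **Purely pathwise sufficient conditions.** Theorem 5.4 contains the main theorem of [9] and has neither its integrability assumptions nor its power rate.
- **Credible sets at an unknown rate.** Estimating the rate is listed as an open problem in [9]. Theorem 5.5 gives a consistent estimator, assuming only the CLT itself.

**Outline.** Sections 2 and 3 fix notation and discuss earlier work. Section 4 explains the criterion informally, Section 5 states the theorems, and Section 6 gives examples. The appendices contain the proofs, which rest on a finite-sample bound (Theorem A.3).

## 2 Background

**Predictive rules.** Let $Z_i=(X_i,Y_i)$ take values in a Borel set $\mathcal X\times\mathcal Y\subseteq\mathbb R^d\times\mathbb R$. A sequence of one-step-ahead distributions for the $Z_i$ determines a law $\mathbb P$ on the space of paths $\omega=(z_1,z_2,\dots)$. Put $\mathcal G_n=\sigma(Z_{1:n})$.

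Given $\omega$, let $\mathbb P_n$ be the law that keeps $z_{1:n}$ and generates the later observations from the rule. Write $\mathbb E_n$ for its expectation. For $k\ge n$, $\mathbb P_k$ is a conditional law given $\mathcal G_k$ under both $\mathbb P$ and $\mathbb P_n$.

Fix test pairs $(x_i,t_i)$, $i=1,\dots,m$, and set
$$
F_n=\bigl(\mathbb P(Y_{n+1}\le t_i\mid X_{n+1}=x_i,Z_{1:n})\bigr)_{i=1}^m,\qquad \Delta_n=F_n-F_{n-1},\qquad b_n=\mathbb E_{n-1}\Delta_n .
$$
We assume throughout that $F_n\to\tilde F$ almost surely, as is the case under the hypotheses of [9]. Except in Theorem 5.3, $(F_n)$ may be any adapted, almost surely convergent sequence in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the Loewner order.

**The signed CLT.** The main theorem of [9] assumes that, for some $\gamma\in(0,1]$:

- **(S1)** $n^{\gamma/2}\sum_{k>n}b_k$ and $n^{\gamma/2}\sup_{k\ge n}|b_k|$ tend to zero a.s. and are dominated in $L^1$;
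- **(S2)** $n^\gamma\sum_{k\ge n}|b_k|^2\to0$ a.s.;
- **(S3)** $\mathbb E\sup_k k^{\gamma/2}|\Delta_k|<\infty$;
- **(S4)** $n^\gamma\sum_{k>n}\Delta_k\Delta_k^\top\to V$ a.s., where $V$ is random and positive definite.

It concludes that, almost surely,
$$
\mathcal L\bigl(n^{\gamma/2}(\tilde F-F_n)\mid\mathcal G_n\bigr)\to\mathcal N_m(0,V)\quad\text{weakly}. \tag{1}
$$

**Pathwise statements.** Convergence such as (1) is a property of the path $\omega$. So is *conditional convergence*: we write $\xi_n\xrightarrow{c}a$ if $\mathbb P_n(|\xi_n-a|>\varepsilon)\to0$ for every $\varepsilon>0$.

Each theorem in Section 5 asserts that its implications hold at every path outside one $\mathbb P$-null set. In particular, almost sure hypotheses give almost sure conclusions. In this sense $\xi_n\to a$ implies $\xi_n\xrightarrow{c}a$ (Lemma A.1).

## 3 Related Work

Central limit theorems for martingale tail sums go back to Heyde [13]. Almost sure conditional versions are due to Crimaldi [6] and Berti et al. [2], and Fortini and Petrone [10] apply them in predictive inference. Fong and Yiu [8] treat parametric martingale posteriors. Beyond martingales, there are the signed CLT [9] and the later theorems of Battiston and Cappello [1] for almost conditionally identically distributed sequences. All of these give sufficient conditions, and all restrict the one-step drift.

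The closest precedent for an exact criterion is due to Dedecker and Merlevède [7]. They characterise the conditional CLT for partial sums of stationary sequences through two conditional moments and uniform integrability, and they give triangular versions. Theorem 5.2 is in their spirit. Our setting has no stationarity, and the normalisation in Theorem 5.1 is a random process. Two moments then cease to be enough, even for a martingale with small updates (Section 6).

Tan et al. [20] estimate the variance from geometrically spaced prefixes, assuming $\gamma=1$ and quasi-martingale and moment conditions. We borrow their grid. Strebl and Jahn [19], extending Johnson et al. [15], compute the posterior covariance of a Bayesian rule by appending one row to the context. They then use a Gaussian with that covariance, and Theorem 5.3 says when this shape is asymptotically correct. Bernstein–von Mises theorems such as [5] instead use likelihood expansions and hold at a fixed true parameter. Our statements hold under the law generated by the rule.

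The proof of Theorem A.3 combines Lindeberg's method with the classical energy identity for supermartingales. For continuous martingales, the link between non-Gaussianity and fluctuations of the conditional variance appears in the cumulant recursions of Lacoin, Rhodes and Vargas [16] and Friz, Gatheral and Radoičić [11].

## 4 Methodology

Take $m=1$, and let $\mu_k$ and $v_k$ be the posterior mean and variance of $\tilde F$. By the law of total variance,
$$
v_k+\sum_{n<j\le k}(\mu_j-\mu_{j-1})^2,\qquad k\ge n,
$$
is a martingale. If $v_k$ never rises, this martingale has bounded variation. If its steps are also small, it must be nearly constant. The total squared movement of the posterior mean after time $n$ is then close to $v_n$, which is known at time $n$. A martingale with small steps and known total quadratic variation ends at an approximately Gaussian point.

The converse comes from the tails. The posterior at time $n$ is a mixture of later posteriors, and a Gaussian law cannot contain a Gaussian component of larger variance. Asymptotic normality therefore forbids a rebound.

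Neither argument involves $b_n$. To turn them into an equivalence we must use truncated moments, because weak convergence does not control ordinary ones.

## 5 An Exact Predictive CLT

All proofs are in Appendix B.

### 5.1 The characterisation

A sequence of probability measures on $\mathbb R^m$ **has limiting moments $(0,V)$** if it is tight and each of its weak limit points has mean $0$ and covariance $V$. The measures themselves need have no moments, and the sequence need not converge. When $|x|^2$ is uniformly integrable, this is ordinary convergence of the means and covariances.

A **normalisation** is an adapted sequence $(\Sigma_n)$ of positive definite matrices. Define
$$
W_n=\Sigma_n^{-1/2}(\tilde F-F_n),\qquad \Pi_n=\mathcal L(W_n\mid\mathcal G_n),\qquad S_{n,k}=\Sigma_n^{-1/2}\Sigma_k\Sigma_n^{-1/2}.
$$

**Theorem 5.1.** *Suppose that the normalisation satisfies*

- **(R)** $\sup_{k>n}\|S_{n,k}-S_{n,k-1}\|\xrightarrow{c}0$.

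*Then $\Pi_n\to\mathcal N_m(0,I)$ if and only if the following three conditions hold:*

- **(M)** *$(\Pi_n)$ has limiting moments $(0,I)$;*
- **(N)** $\sup_{k>n}|\Sigma_n^{-1/2}\Delta_k|\xrightarrow{c}0$;
- **(D)** $\sup_{k\ge n}\|S_{n,k}\|\xrightarrow{c}1$.

*Conditions (M) and (D) are necessary even without (R).*

Condition (R) plays the role of Feller's condition in the classical CLT. Condition (D) says that the scale does not rebound: with conditional probability tending to one, $\Sigma_k\preceq(1+\varepsilon)\Sigma_n$ for all $k\ge n$. The eigenvalues of $\Sigma_n$ may decay at unrelated random rates, and its eigenvectors need not converge. Neither (N) nor (D) can be omitted (Section 6).

At a power rate, (R) and (D) are automatic, and the moments need only be examined over a finite horizon. For $\gamma>0$, put
$$
T_n=n^{\gamma/2}(\tilde F-F_n),\qquad D_n=n^{\gamma/2}(F_{2n}-F_n).
$$

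**Theorem 5.2.** *Let $\gamma>0$ and let $V$ be a random positive semidefinite matrix. Then (1) holds if and only if:*

- **(i)** *the laws $\mathcal L(T_n\mid\mathcal G_n)$ are tight;*
- **(ii)** *the laws $\mathcal L(D_n\mid\mathcal G_n)$ have limiting moments $(0,(1-2^{-\gamma})V)$;*
- **(iii)** $n^{\gamma/2}\max_{n<k\le2n}|\Delta_k|\xrightarrow{c}0$.

*Condition (i) holds whenever $\limsup_n\mathbb E_n|D_n|^q<\infty$ for some $q>0$.*

### 5.2 Exactly Bayesian rules

Let $\mathcal X$ and $\mathcal Y$ be compact. Let $\lambda$ be a probability measure on $\mathcal X$ and $\nu$ a finite measure on $\mathcal Y$, both with full support. Draw a conditional $\nu$-density $\tilde p(y\mid x)$ from a prior. Given $\tilde p$, let the $Z_i$ be i.i.d. with law $\tilde p(y\mid x)\,\lambda(dx)\nu(dy)$, and let $F_n$ be given by the posterior predictive distribution.

**Theorem 5.3.** *Assume that $\tilde p$ is almost surely jointly continuous, strictly positive, and bounded by a constant $C$. Assume that $\operatorname{Cov}(\tilde F)$ is nonsingular, and take $\Sigma_n=\operatorname{Cov}(\tilde F\mid\mathcal G_n)$. Then*
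$$
\Pi_n\to\mathcal N_m(0,I)\quad\text{if and only if (D) holds.}
$$
*In particular, this convergence holds on every path along which $r_n\Sigma_n$ has a positive definite limit for some non-decreasing sequence $r_n>0$.*

The bound $C$ is automatic in classification, and nonsingularity can be arranged by discarding redundant coordinates. The prior is otherwise arbitrary and may be infinite-dimensional. For binary labels, $\Sigma_n$ is obtained exactly from $m+1$ forward passes by the look-ahead identity of [15, 19].

### 5.3 Pathwise conditions and unknown rates

Define the truncated drift and the remaining volatility by
$$
\bar b_k=\mathbb E_{k-1}\bigl[\Delta_k\mathbf 1\{|\Sigma_{k-1}^{-1/2}\Delta_k|\le1\}\bigr],\qquad \Gamma_n=\sum_{k>n}\Delta_k\Delta_k^\top .
$$

**Theorem 5.4.** *Let $(\Sigma_n)$ be any normalisation. Suppose that, along the path,*

- **(i)** $\Sigma_n^{-1/2}\sum_{k>n}\bar b_k\to0$ *and* $\sum_{k>n}|\Sigma_n^{-1/2}\bar b_k|^2\to0$;
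- **(ii)** $\Sigma_n^{-1/2}\Delta_{n+1}\to0$;
- **(iii)** $\Sigma_n^{-1/2}\Gamma_n\Sigma_n^{-1/2}\to I$.

*Then (R), (M), (N) and (D) hold, so $\Pi_n\to\mathcal N_m(0,I)$. Conditions (S1)–(S4), even without the domination in (S1), imply (i)–(iii) for a normalisation with $n^\gamma\Sigma_n\to V$.*

To use (1) with $\gamma$ unknown, one must estimate it with error $o(1/\log n)$. Let $J=\lfloor\log_4n\rfloor$. For $0\le j<2J$, put $E_j=F_{2^{j+1}}-F_{2^j}$ and $y_j=\log_2|E_j|^2$, with $y_j=0$ if $E_j=0$. Let $c_0$ be the median of the $\chi^2_1$ law, and define
$$
\hat\gamma_n=\frac1J\operatorname*{med}_{j<J}\,(y_j-y_{j+J}),\qquad
\hat q_n(u)=\frac{\operatorname{med}_{j<2J}\,2^{j\hat\gamma_n}(u^\top E_j)^2}{c_0\,(1-2^{-\hat\gamma_n})},
$$
with $\hat q_n=0$ if $\hat\gamma_n\le0$. The first formula is Theil's paired slope estimator [21]. With $e_a$ the coordinate vectors, let $\hat\Sigma_n$ have entries
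$$
(\hat\Sigma_n)_{ab}=\tfrac14\,n^{-\hat\gamma_n}\{\hat q_n(e_a+e_b)-\hat q_n(e_a-e_b)\}.
$$
Computing $F_n$ and $\hat\Sigma_n$ takes at most $\log_2n+2$ forward passes and no simulation.

**Theorem 5.5.** *If (1) holds with $\gamma>0$ and $V\ne0$, then $(\hat\gamma_n-\gamma)\log n\to0$ and $n^\gamma\hat\Sigma_n\to V$. If $V$ is positive definite, then also*
$$
\mathcal L\bigl(\hat\Sigma_n^{-1/2}(\tilde F-F_n)\mid\mathcal G_n\bigr)\to\mathcal N_m(0,I).
$$

In the positive definite case, pointwise and simultaneous bands computed from $\mathcal N_m(F_n,\hat\Sigma_n)$ thus have posterior probability tending to the nominal level.

## 6 Examples

**A perturbed Beta-Bernoulli rule.** This example is modelled on the corrupted oracles of [9]. Let $g_n=\pi_n+\eta_n\in[0,1]$, where $\eta_n$ is adapted and $|\eta_n|$ has a deterministic bound of order $o(n^{-1/2})$. Since
$$
\pi_k-\pi_{k-1}=\frac{Y_k-g_{k-1}}{k+2}+\frac{\eta_{k-1}}{k+2},
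$$
both $\pi_n$ and $g_n$ converge to some $\tilde\theta$. With $F_n=g_n$ and $\gamma=1$,
$$
D_n=\sqrt n\sum_{n<k\le2n}\frac{Y_k-g_{k-1}}{k+2}+o(1)
$$
uniformly over paths. The leading term has conditional mean zero and bounded conditional fourth moments. By Lemma A.1, its conditional variance tends to $V/2$, where $V=\tilde\theta(1-\tilde\theta)$. Also $\sqrt n\,\Delta_n\to0$ uniformly. Theorem 5.2 gives (1).

Now take $\eta_0=0$ and $\eta_n=(-1)^nn^{-p}\pi_n(1-\pi_n)$, with $1/2<p<1$. The likelihood ratios against the Beta-Bernoulli law have second moments at most $\prod_n(1+n^{-2p})<\infty$. Hence $\mathbb P$ is absolutely continuous with respect to that law, and $V>0$ a.s.

Both $\Delta_n$ and $b_n$ are asymptotic to $2(-1)^nn^{-p}V$. So (S2) and (S4) cannot hold together for any $\gamma$. The estimator $n^{-1}\sum_{k\le n}k^2\Delta_k^2$ used in [9] tends to infinity, whereas $n\hat\Sigma_n\to V$.

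In the next two examples the noise variables are independent, and $\epsilon_k,\epsilon_k'$ are uniform signs. They can be made into predictive rules by letting the covariates carry the noise and applying a logistic link.

**Rare large updates.** Let $\Delta_k=\epsilon_k/k+\chi_k/\sqrt k$, where $\chi_k=\pm1$ with probability $a_k/(2k)$ each and $\chi_k=0$ otherwise.

If $a_k=1/\log(k+2)$, the chance of a nonzero $\chi_k$ in $(n,2n]$ vanishes, and $\mathbb E_nD_n^2\le1$. Theorem 5.2 gives (1) with $\gamma=V=1$. However, $\limsup_n\sqrt n|\Delta_n|=1$ by Borel–Cantelli, while (S4) at $\gamma=1$ forces $\sqrt n\Delta_n\to0$. So this CLT cannot be obtained by applying the signed CLT to any $o(n^{-1/2})$ perturbation of $F_n$.

If $a_k=1$, then $T_n$ has mean zero, variance tending to $2$, and bounded fourth moments. Thus $\Sigma_n=2/n$ satisfies (R), (M) and (D). A nonzero $\chi_k$ occurs in $(n,2n]$ with probability $1/2$, so (N) fails, and with it the CLT.

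**A rebounding variance.** Let $\sigma_k^2=\prod_{j\le k}(1+\epsilon_j'/(2\sqrt j))$ and $\Delta_k=\sigma_{k-1}\epsilon_k/k$. Then $F_n$ is a martingale with posterior variance $\Sigma_n=\sigma_n^2\sum_{k>n}k^{-2}$.

Since $\mathbb E_n\sigma_k^4\le(k/n)^{1/4}\sigma_n^4$, the Burkholder and Minkowski inequalities bound $\mathbb E_nW_n^4$, which gives (M). Doob's inequality makes $\sup_{k\ge n}\sigma_k^2/\sigma_n^2$ tight, which gives (R) and (N). But $\log S_{n,2n}$ has a nondegenerate normal limit, so (D) fails, and with it the CLT.

## 7 Conclusion

**Summary.** For a normalisation without large jumps, the predictive CLT is equivalent to two limiting moments, negligible updates and the absence of rebound. For the exact Bayesian rules of Theorem 5.3, the last condition suffices. At a power rate, the CLT carries enough information to identify its own normalisation.

**Limitations.** As in [9], the grid of test points is finite and the results hold under the law generated by the rule. They do not establish frequentist coverage at a fixed data-generating distribution. We have run no experiments and do not claim that TabPFN satisfies the conditions. The estimator in Theorem 5.5 uses only $O(\log n)$ increments and should be expected to converge slowly.

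**Outlook.** Theorem 5.2 suggests a diagnostic based on rollouts from $n$ to $2n$, given a generator for the covariates. It concerns quantities of order one and needs no estimate of a vanishing one-step drift. A characterisation for normalisations that violate (R) remains open.

## Appendix A Proof preliminaries

We use Burkholder's inequality [4] in the following form: a real martingale started at zero, with differences $d_k$, satisfies $\mathbb E\sup_k|M_k|^4\le c\,\mathbb E(\sum_kd_k^2)^2$ for a universal $c$. Throughout, $G$ is standard normal and $\psi_K(y)=\max(-K,\min(y,K))$.

### A.1 Two lemmas

The first lemma is due to Blackwell and Dubins [3].

**Lemma A.1.** *For uniformly bounded random variables $\zeta_k$, not necessarily adapted,*
$$
\mathbb E_n\sup_{k\ge n}\zeta_k\to\limsup_k\zeta_k\quad\text{a.s.}
$$
*For arbitrary $\zeta_k$, outside a null set, $\limsup_k\zeta_k<c$ implies $\mathbb P_n(\sup_{k\ge n}\zeta_k>c)\to0$.*

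*Proof.* For $n\ge N$, the left side lies between $\mathbb E_n\limsup_k\zeta_k$ and $\mathbb E_n\sup_{k\ge N}\zeta_k$. Apply Lévy's upward theorem and let $N\to\infty$. For the second claim, apply the first to $\mathbf 1\{\zeta_k>c'\}$ for all rational $c'$. ∎

**Lemma A.2.** *If a sequence has limiting moments $(0,V)$ and $\mathcal K$ is its set of limit points, then*
$$
\sup_{\pi\in\mathcal K}\int_{|x|>K}|x|^2\,d\pi\to0\quad\text{as }K\to\infty.
$$

*Proof.* The set $\mathcal K$ is weakly compact. On it, the continuous functions $\pi\mapsto\int\min(|x|^2,L)\,d\pi$ increase to the constant $\operatorname{tr}V$ as $L\to\infty$. By Dini's theorem, the convergence is uniform. Now use $|x|^2\mathbf 1\{|x|^2>2L\}\le2(|x|^2-L)^+$. ∎

### A.2 A general normal approximation

**Theorem A.3.** *Let $\xi$ be a bounded measurable function of the path, with mean $\mu_k$ and variance $v_k$ under $\mathbb P_k$. Fix $n$ with $v_n>0$, and put*
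$$
\rho=\max\Bigl\{\sup_{k>n}(\mu_k-\mu_{k-1})^2,\ \sup_{k>n}|v_k-v_{k-1}|,\ \sup_{n\le j\le k}(v_k-v_j)\Bigr\},\qquad
\varepsilon=\frac{(\mathbb E_n\rho^2)^{1/2}}{v_n}.
$$
*If $\varepsilon\le1$, then every bounded $h$ with four bounded continuous derivatives satisfies*
$$
\Bigl|\mathbb E_nh\Bigl(\frac{\xi-\mu_n}{\sqrt{v_n}}\Bigr)-\mathbb Eh(G)\Bigr|\le3\|h'''\|_\infty\sqrt\varepsilon+3\|h''''\|_\infty\,\varepsilon .
$$

*Proof.* Rescale so that $\mu_n=0$ and $v_n=1$. Sums run over $k>n$, and norms are taken under $\mathbb P_n$. Put $d_k=\mu_k-\mu_{k-1}$, $\delta_k=v_k-v_{k-1}$ and $Q=\sum d_k^2$. Then $\mu_k\to\xi$ and $v_k\to0$ boundedly, and
$$
\mathbb E_k\sum_{j>k}d_j^2=v_k,\qquad\mathbb E_{k-1}(d_k^2+\delta_k)=0. \tag{2}
$$

We first bound the movement of the mean. By (2), $\mathbb E_nQ=1$ and
$$
\mathbb E_nQ^2=\mathbb E_n\sum d_k^2(d_k^2+2v_k),
$$
which is finite because $\xi$ is bounded. Since $v_k\le1+\rho$, we get $\mathbb E_nQ^2\le\mathbb E_n[(2+3\rho)Q]$. Cauchy–Schwarz gives $\|Q\|_2\le5$, and then
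$$
\mathbb E_n[\rho Q]\le5\varepsilon,\qquad\mathbb E_n\sum|d_k|^3\le\mathbb E_n[\rho^{1/2}Q]\le\sqrt{5\varepsilon}. \tag{3}
$$

Next we bound the movement of the variance. Let $w_k=\min_{n\le j\le k}v_j$ and $r_k=v_k-w_k$. Then $0\le r_k\le\rho$, $r_n=0$, and $r_k\to0$ boundedly. As $w$ is non-increasing, (2) gives $\mathbb E_{k-1}(r_k-r_{k-1})\ge-\mathbb E_{k-1}d_k^2$. Summing the identity
$$
(r_k-r_{k-1})^2=r_k^2-r_{k-1}^2-2r_{k-1}(r_k-r_{k-1})
$$
and taking expectations yields
$$
\mathbb E_n\sum(r_k-r_{k-1})^2\le2\,\mathbb E_n\sum r_{k-1}d_k^2\le10\varepsilon .
$$
The decrements of $w$ sum to $1$, and each is at most $|\delta_k|\le\rho$. So $\mathbb E_n\sum(w_k-w_{k-1})^2\le\varepsilon$. Since $v=r+w$,
$$
\mathbb E_n\sum\delta_k^2\le22\varepsilon. \tag{4}
$$

Finally, let $H(a,s)=\mathbb Eh(a+\sqrt sG)$ for $s\ge0$, so that $\partial_sH=\frac12\partial_a^2H$. Taylor expansion, first in $s$ and then in $a$, gives
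$$
H(\mu_k,v_k)-H(\mu_{k-1},v_{k-1})=d_k\,\partial_aH+\tfrac12(d_k^2+\delta_k)\,\partial_a^2H+R_k,
$$
where the derivatives are evaluated at $(\mu_{k-1},v_{k-1})$ and
$$
|R_k|\le\|h'''\|_\infty\bigl(\tfrac16|d_k|^3+\tfrac12|d_k\delta_k|\bigr)+\tfrac18\|h''''\|_\infty\delta_k^2 .
$$
The first two terms have mean zero by (2). The left side sums to $h(\xi)-\mathbb Eh(G)$. By (3), (4) and Cauchy–Schwarz, the expected total remainder is at most
$$
\bigl(\tfrac{\sqrt5}6+\tfrac{\sqrt{22}}2\bigr)\|h'''\|_\infty\sqrt\varepsilon+\tfrac{22}8\|h''''\|_\infty\varepsilon,
$$
and both constants are below $3$. ∎

## Appendix B Proofs

Each proof applies Lemma A.1 to countably many sequences. We discard the resulting null sets and fix a path $\omega$. We may also assume that each of the countably many almost sure events in use has $\mathbb P_n$-probability one for all $n$. The phrase "with high probability" means with $\mathbb P_n$-probability tending to one.

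### B.1 Proof of Theorem 5.1

For a unit vector $u$ and $k\ge n$, define
$$
f_k=u^\top\Sigma_n^{-1/2}(F_k-F_n),\qquad\beta_k=\Sigma_k^{1/2}\Sigma_n^{-1/2}u,\qquad s_k=|\beta_k|^2=u^\top S_{n,k}u .
$$
Set $f_\infty=u^\top W_n$ and $s_\infty=0$. Then $f_n=0$, $s_n=1$, and
$$
f_\infty=f_k+\beta_k^\top W_k. \tag{5}
$$
For an integer $J\ge2$ and $\delta=1/J$, let $\sigma_l=\inf\{k\ge n:s_k\le1-l\delta\}$ for $0\le l\le J$. Thus $\sigma_0=n$ and $\sigma_J=\infty$.

**Step 1: (D) excludes all later rebounds.** We claim that (D) implies
$$
\sup_{n\le j\le k}(s_k-s_j)\xrightarrow{c}0. \tag{6}
$$
Let $p_k=\mathbb P_k(\sup_{j\ge k}\|S_{k,j}\|>1+\delta)$, which tends to zero by (D). Conditioning on $\mathcal G_{\sigma_l}$ and using Lemma A.1,
$$
\mathbb P_n\Bigl(\sigma_l<\infty,\ \sup_{k\ge\sigma_l}s_k>(1+\delta)s_{\sigma_l}\Bigr)\le\mathbb E_n\sup_{k\ge n}p_k\to0 .
$$
So, with high probability, this event occurs for no $l<J$. Given $j\le k$, choose $l$ with $\sigma_l\le j<\sigma_{l+1}$. Then $s_j>1-(l+1)\delta$ and $s_k\le1-l\delta+\delta$, so $s_k-s_j\le2\delta$. This proves (6).

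**Step 2: truncated moments.** Assume (M). Let $K\ge7$ be an integer. For $a\in\mathbb R$ and $\beta\in\mathbb R^m$, let $\mathsf m_k(a,\beta)$ and $\mathsf v_k(a,\beta)$ be the mean and variance of $\psi_K(a+\beta^\top x)$ under $\Pi_k$. Put
$$
A_k^K=\sup_{a\in\mathbb R,\,|\beta|\le2}\max\bigl\{|\mathsf m_k-\psi_K(a)|,\ \mathsf v_k^{1/2}\bigr\},\qquad
B_k^K=\sup_{|a|\le K/2,\,|\beta|\le2}\max\bigl\{|\mathsf m_k-a|,\ \bigl|\mathsf v_k-|\beta|^2\bigr|\bigr\}.
$$
For fixed $K$, the integrands are uniformly bounded and uniformly Lipschitz. Hence, along any subsequence with $\Pi_k\to\pi$, these two quantities converge to their analogues for $\pi$.

Such a $\pi$ has mean $0$ and covariance $I$, so
$$
\|\psi_K(a+\beta^\top x)-\psi_K(a)\|_{L^2(\pi)}\le|\beta|\le2.
$$
For $|a|\le K/2$ we also have
$$
|\psi_K(a+\beta^\top x)-(a+\beta^\top x)|\le2|x|\mathbf 1\{|x|>K/4\}.
$$
With Lemma A.2, these bounds give
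$$
\limsup_kA_k^K\le2\ \text{ for every }K,\qquad\lim_{K\to\infty}\limsup_kB_k^K=0. \tag{7}
$$

**Step 3: sufficiency.** Assume (R), (M), (N) and (D), and fix $\eta\in(0,1/10)$. By (7), choose $K$ with
$$
\limsup_kB_k^K<\eta,\qquad \frac{2\cdot49^2}{(K/2-3)^2}\le\eta^2 .
$$
We apply Theorem A.3 to $\xi=\psi_K(f_\infty)$. By (5), $\mu_k=\mathsf m_k(f_k,\beta_k)$ and $v_k=\mathsf v_k(f_k,\beta_k)$. For large $n$, therefore, $|\mu_n|\le\eta$, $|v_n-1|\le\eta$ and $\mathbb E_n\xi^2\le2$.

By (R), (N), (6), (7) and Lemma A.1, with high probability the following hold for all $n\le j\le k<\infty$:
$$
A_k^K\le3,\qquad B_k^K\le\eta,\qquad|f_{k+1}-f_k|\le\eta,\qquad|s_{k+1}-s_k|\le\eta,\qquad s_k-s_j\le\eta .
$$
Call this event $\mathcal E_n$. On it, $|\beta_k|\le2$ for all $k\ge n$. We bound $\rho$ in three ways.

- Always, $\rho\le4K^2$.
- On $\mathcal E_n$, we have $v_k\le9$ and $|\mu_k-\psi_K(f_k)|\le3$. Hence $|\mu_{k+1}-\mu_k|\le7$ and $\rho\le49$.
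- On $\mathcal E_n\cap\{\sup_{k\ge n}|\mu_k|<K/2-3\}$, we have $|f_k|<K/2$ for all $k$. Hence $|\mu_k-f_k|\le\eta$ and $|v_k-s_k|\le\eta$, so $\rho\le3\eta$.

Doob's inequality gives $\mathbb P_n(\sup_{k\ge n}|\mu_k|\ge K/2-3)\le2/(K/2-3)^2$. Combining the three bounds,
$$
\limsup_n\mathbb E_n\rho^2\le10\eta^2 .
$$
So the quantity $\varepsilon$ in Theorem A.3 is eventually at most $4\eta$.

Moreover, $\mathbb E_n|\xi-(\xi-\mu_n)/\sqrt{v_n}|\le2\eta$ and $\mathbb P_n(\xi\ne f_\infty)\le2/K^2\le\eta^2$. For every $h$ as in Theorem A.3, it follows that
$$
\limsup_n|\mathbb E_nh(u^\top W_n)-\mathbb Eh(G)|\le C_h\sqrt\eta ,
$$
where $C_h$ depends only on $h$. Let $\eta\to0$ and take sines and cosines for $h$. The characteristic function of $\Pi_n$ converges to that of $\mathcal N_m(0,I)$.

**Step 4: necessity of (M) and (D).** Assume $\Pi_n\to\mathcal N_m(0,I)$. Then (M) is immediate.

Let $\kappa_k$ be the largest discrepancy between $\Pi_k$ and $\mathcal N_m(0,I)$ over open half-spaces. Compactness of the sphere and continuity of the normal distribution function give $\kappa_k\to0$. Fix $\eta>0$ and let $\tau=\inf\{k\ge n:\|S_{n,k}\|>1+\eta\}$.

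On $\{\tau<\infty\}$, apply (5) at time $\tau$, with $u$ a top unit eigenvector of $S_{n,\tau}$ whose sign makes $f_\tau\ge0$. Then $|W_n|\ge\beta_\tau^\top W_\tau$ and $|\beta_\tau|^2>1+\eta$. Conditioning on $\mathcal G_\tau$ gives, for $r>0$,
$$
\mathbb P_n(|W_n|>r)\ge\mathbb P\bigl(G>r/\sqrt{1+\eta}\bigr)\,\mathbb P_n(\tau<\infty)-\mathbb E_n\sup_{k\ge n}\kappa_k .
$$
The last term vanishes by Lemma A.1. Therefore
$$
\limsup_n\mathbb P_n(\tau<\infty)\le\frac{\mathbb P(\chi_m^2>r^2)}{\mathbb P(G>r/\sqrt{1+\eta})},
$$
which tends to zero as $r\to\infty$. This proves (D) without using (R).

**Step 5: necessity of (N).** Assume (R) as well. Since $\tilde F-F_n\xrightarrow{c}0$ and $\Pi_n$ has a nondegenerate limit, $\Sigma_n\to0$ at $\omega$. By Lévy's zero-one law, the event $\{\Sigma_k\to0\}$ has high probability, and on it $\sigma_{J-1}<\infty$. Together with (R) and (6), this shows that with high probability
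$$
|s_k-s_{\sigma_l}|\le2\delta\qquad\text{for all }l<J\text{ and }\sigma_l\le k\le\sigma_{l+1}. \tag{8}
$$

Fix $\eta>0$ and $l<J$. Write $\sigma=\sigma_l$, and set
$$
\tau=\sigma_{l+1}\wedge\inf\{k\ge\sigma:|f_k-f_\sigma|>\eta\},\qquad\Lambda=f_\tau-f_\sigma,\qquad\Theta=s_\sigma-s_\tau ,
$$
with $\Lambda=\Theta=0$ if $\sigma=\infty$.

The characteristic functions of $\Pi_k$ converge locally uniformly. By (5), (D) and Lemma A.1, for $\theta\in[0,2]$,
$$
\mathbb E_n\sup_{k\ge n}\bigl|\mathbb E_ke^{i\theta(f_\infty-f_k)}-e^{-\theta^2s_k/2}\bigr|\to0 .
$$
At $k=\infty$ the difference is zero. Since $s_\sigma\le1$, we may evaluate $\mathbb E_n\exp\{i\theta(f_\infty-f_\sigma)+\theta^2s_\sigma/2\}$ by conditioning on either $\mathcal G_\sigma$ or $\mathcal G_\tau$. Comparing the two results gives
$$
\mathbb E_ne^{i\theta\Lambda+\theta^2\Theta/2}\to1.
$$
As $\Theta\le1$, (8) allows us to replace $\Theta$ by $\Theta'=\Theta\mathbf 1\{|\Theta|\le2\delta\}$. Taking real parts,
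$$
\mathbb E_n[1-\cos\theta\Lambda]=\mathbb E_n\bigl[(e^{\theta^2\Theta'/2}-1)\cos\theta\Lambda\bigr]+o(1).
$$
The right side is $O(\delta)+o(1)$, with absolute constants here and below. Substitute $\cos\theta\Lambda=1-(1-\cos\theta\Lambda)$ on the right and use this first estimate. The result is
$$
\mathbb E_n[1-\cos\theta\Lambda]=\tfrac12\theta^2\,\mathbb E_n\Theta'+O(\delta^2)+o(1).
$$
Now $(1-\cos y)^2=2(1-\cos y)-\frac12(1-\cos2y)$. The terms in $\mathbb E_n\Theta'$ cancel in this combination, leaving
$$
\limsup_n\mathbb E_n(1-\cos\theta\Lambda)^2\le C_0\delta^2,\qquad0\le\theta\le1,
$$
for an absolute constant $C_0$.

The constant $c_\eta=\inf_{|y|\ge\eta}\int_0^1(1-\cos\theta y)^2\,d\theta$ is positive. Integrating over $\theta$ and applying the reverse Fatou lemma gives
$$
\limsup_n\mathbb P_n(|\Lambda|>\eta)\le C_0\delta^2/c_\eta.
$$
If $|f_k-f_{k-1}|>2\eta$ for some $k\in(\sigma_l,\sigma_{l+1}]$, then $|\Lambda|>\eta$. Summing over the $1/\delta$ blocks,
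$$
\limsup_n\mathbb P_n\Bigl(\sup_{k>n}|f_k-f_{k-1}|>2\eta\Bigr)\le C_0\delta/c_\eta .
$$
Let $\delta\to0$ and take $u=e_1,\dots,e_m$ to obtain (N). ∎

### B.2 Proof of Theorem 5.2

Define
$$
V_n=\bigl(\mathbb E_n(I+V)^{-1}\bigr)^{-1}-I+I/n,\qquad\Sigma_n=n^{-\gamma}V_n . \tag{9}
$$
This is a normalisation, and $V_n\to V$ a.s. On a path where $V$ is positive definite, $S_{n,k}=(n/k)^\gamma I+o(1)$ uniformly in $k\ge n$. So (R) and (D) hold there.

Each of (1), (i), (ii) and (iii) holds if and only if it holds for $u^\top F_n$ and $u^\top Vu$, for every rational vector $u$. We may therefore take $m=1$. We will use the identity
$$
T_n=\sum_{j<J}2^{-j\gamma/2}D_{2^jn}+2^{-J\gamma/2}T_{2^Jn}. \tag{10}
$$

**A maximal inequality.** The argument is of Ottaviani type. For rational $r>0$, put $t(r)=\limsup_k\mathbb P_k(|T_k|>r)$. Let $N=2^Jn$ with $J\ge0$, and let $\tau$ be the first $k>N$ with $N^{\gamma/2}|F_k-F_N|>2r$. If $\tau<\infty$, then $|T_N|>r$ or $|T_\tau|>r$. Conditioning at $N$ and at $\tau$, and using Lemma A.1,
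$$
\limsup_n\mathbb P_n\Bigl(n^{\gamma/2}\sup_{k>2^Jn}|\Delta_k|>4r\,2^{-J\gamma/2}\Bigr)\le2t(r). \tag{11}
$$

**Necessity.** Assume (1). Then (i) is clear. If $V>0$, condition (iii) follows from (N) in Theorem 5.1. If $V=0$, it follows from (11) with $J=0$, since $t(r)=0$ for all $r$.

For (ii), let $\varphi_k(\theta)=\mathbb E_ke^{i\theta T_k}$. Along the path, $\varphi_{2k}-\varphi_k\to0$ locally uniformly. Lemma A.1 and (10) with $J=1$ give
$$
\varphi_n(\theta)=\mathbb E_n\bigl[e^{i\theta D_n}\varphi_{2n}(2^{-\gamma/2}\theta)\bigr]=\varphi_n(2^{-\gamma/2}\theta)\,\mathbb E_ne^{i\theta D_n}+o(1).
$$
Hence $\mathcal L(D_n\mid\mathcal G_n)\to\mathcal N(0,(1-2^{-\gamma})V)$.

**Sufficiency.** Assume (i)–(iii). Apply Lemma A.1 to the conditional probabilities in (iii), and condition at the times $n,2n,\dots,2^{J-1}n$. This gives $n^{\gamma/2}\max_{n<k\le2^Jn}|\Delta_k|\xrightarrow{c}0$ for each $J$. By (i), $t(r)\to0$ as $r\to\infty$. Choosing first $r$ and then $J$ large in (11), we obtain
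$$
n^{\gamma/2}\sup_{k>n}|\Delta_k|\xrightarrow{c}0. \tag{12}
$$

We next show that $\mathcal L(T_n\mid\mathcal G_n)$ has limiting moments $(0,V)$. By (ii) and Lemma A.1, for each $j$ the laws of $D_{2^jn}$ under $\mathbb P_n$ are tight. Any subsequence thus has a further subsequence along which $(T_n,D_n,D_{2n},\dots)$ converges in law under $\mathbb P_n$, say to $(T,D^{(0)},D^{(1)},\dots)$. By (10) and the portmanteau theorem,
$$
\Pr\Bigl(\Bigl|T-\sum_{j<J}2^{-j\gamma/2}D^{(j)}\Bigr|>r\,2^{-J\gamma/2}\Bigr)\le t(r).
$$
So $T=\sum_j2^{-j\gamma/2}D^{(j)}$, with convergence in probability.

Let $w=(1-2^{-\gamma})V(\omega)$. By (ii) and Lemma A.2,
$$
\alpha_K=\limsup_k\bigl(|\mathbb E_k\psi_K(D_k)|+|\mathbb E_k\psi_K(D_k)^2-w|\bigr)\to0\quad\text{as }K\to\infty .
$$
Let $\phi$ be continuous with $|\phi|\le1$. Condition at time $2^jn$, apply Lemma A.1 to $|\mathbb E_k\psi_K(D_k)|$ and $\pm\mathbb E_k\psi_K(D_k)^2$, and pass to the limit. This gives
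$$
\bigl|\mathbb E[\phi(D^{(0)},\dots,D^{(j-1)})\,\psi_K(D^{(j)})]\bigr|\le\alpha_K,\qquad\bigl|\mathbb E\psi_K(D^{(j)})^2-w\bigr|\le\alpha_K .
$$
Letting $K\to\infty$ shows that the $D^{(j)}$ are martingale differences with variance $w$. Hence the series converges in $L^2$, and $T$ has mean $0$ and variance $w\sum_j2^{-j\gamma}=V(\omega)$.

If $V(\omega)=0$, this already proves (1). Otherwise we have (M), and (12) is (N), so Theorem 5.1 gives (1).

**The moment criterion.** We may take $q$ rational. Choose an integer $L>\limsup_k\mathbb E_k|D_k|^q$. With high probability, $\mathbb E_k|D_k|^q\le L$ for all $k\ge n$. Markov's inequality at time $2^jn$ gives
$$
\mathbb P_n\bigl(|D_{2^jn}|>r2^{j\gamma/4},\ \mathbb E_{2^jn}|D_{2^jn}|^q\le L\bigr)\le Lr^{-q}2^{-jq\gamma/4}.
$$
Since $T_n=\sum_j2^{-j\gamma/2}D_{2^jn}$, summing over $j$ yields
$$
\limsup_n\mathbb P_n\Bigl(|T_n|>r\sum_j2^{-j\gamma/4}\Bigr)=O(r^{-q}).
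$$
This proves (i). ∎

### B.3 Proof of Theorem 5.3

The law of large numbers recovers the integral of $\tilde p$ over each rational ball. By continuity and full support, $\tilde p$ is therefore a measurable function of the path. Hence $F_n=\mathbb E_n\tilde F$, with $\tilde F_i=\int_{y\le t_i}\tilde p(y\mid x_i)\,\nu(dy)$. Positivity makes each posterior equivalent to the prior, so $\Sigma_n$ is nonsingular. Necessity of (D) is part of Theorem 5.1. We assume (D) and verify (M), (N) and (R).

Let $\varpi_n$ be the posterior of $\tilde p$, and let $p_n=\mathbb E_n\tilde p$. Martingale convergence in the space of continuous functions gives $\|p_n-\tilde p\|_\infty\to0$ a.s. Bayes' rule reads
$$
\ell_n:=\frac{d\varpi_{n+1}}{d\varpi_n}=\frac{\tilde p(Y_{n+1}\mid X_{n+1})}{p_n(Y_{n+1}\mid X_{n+1})}.
$$
Consequently
$$
\ell_n\le C_n:=\frac C{\min p_n},\qquad\int|\ell_n-1|\,d\varpi_n\le\frac{\mathbb E_n\|\tilde p-p_n\|_\infty}{\min p_n}\to0, \tag{13}
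$$
where the limit uses Lemma A.1. The sequence $C_n\ge1$ has a finite limit.

**Uniform integrability.** Use the notation $f_k,s_k$ of Appendix B.1. Now $f_k$ and $s_k$ are exactly the conditional mean and variance of $f_\infty$. With $d_k=f_k-f_{k-1}$, (13) gives
$$
s_k+d_k^2=\mathbb E_k(f_\infty-f_{k-1})^2\le C_{k-1}s_{k-1}.
$$
Choose an integer $L>\lim_kC_k(\omega)$, and let $\tau=\inf\{k\ge n:s_k>2\text{ or }C_k>L\}$. By (D) and Lemma A.1, $\mathbb P_n(\tau<\infty)\to0$. For $n<k\le\tau$ we have $s_k+d_k^2\le2L$. Therefore
$$
\mathbb E_n(f_\infty-f_\tau)^2=\mathbb E_n[s_\tau;\tau<\infty]\le2L\,\mathbb P_n(\tau<\infty)\to0
$$
and
$$
\mathbb E_n\Bigl(\sum_{n<k\le\tau}d_k^2\Bigr)^2\le\mathbb E_n\sum_{n<k\le\tau}d_k^2(d_k^2+2s_k)\le4L .
$$
By Burkholder's inequality, $\mathbb E_nf_\tau^4$ is bounded. Each coordinate of $W_n$ is thus the sum of a term bounded in $L^4$ and a term vanishing in $L^2$. Hence $|x|^2$ is uniformly integrable under $(\Pi_n)$. Each $\Pi_n$ has mean $0$ and covariance $I$, so (M) follows.

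**Small steps.** Regard $W_n$ as a function of $\tilde p$. Uniform integrability and (13) give
$$
\int(1+|W_n|^2)\,|\ell_n-1|\,d\varpi_n\to0.
$$
So the mean and covariance of $W_n$ under $\varpi_{n+1}$ tend to $0$ and $I$. That is,
$$
\Sigma_n^{-1/2}\Delta_{n+1}\to0,\qquad S_{n,n+1}\to I .
$$
We also have
$$
|\Sigma_n^{-1/2}\Delta_k|^2\le\|S_{n,k-1}\|\,|\Sigma_{k-1}^{-1/2}\Delta_k|^2,\qquad\|S_{n,k}-S_{n,k-1}\|\le\|S_{n,k-1}\|\,\|S_{k-1,k}-I\|. \tag{14}
$$
Conditions (N) and (R) now follow from (D) and Lemma A.1, and Theorem 5.1 applies.

Finally, if $r_n\Sigma_n$ has a positive definite limit, then $\|S_{n,k}\|\le(1+o(1))\,r_n/r_k$ uniformly in $k\ge n$. For non-decreasing $r_n$, this gives (D). ∎

### B.4 Proof of Theorem 5.4

**Conditions (D), (N) and (R).** Let $\varepsilon_n=\sup_{k\ge n}\|\Sigma_k^{-1/2}\Gamma_k\Sigma_k^{-1/2}-I\|$, which tends to zero by (iii). For $k\ge n$,
$$
(1-\varepsilon_n)\Sigma_k\preceq\Gamma_k\preceq\Gamma_n\preceq(1+\varepsilon_n)\Sigma_n .
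$$
So $\sup_{k\ge n}\|S_{n,k}\|\to1$. By (ii) and the first inequality in (14), which holds for any normalisation, $\sup_{k>n}|\Sigma_n^{-1/2}\Delta_k|\to0$. Comparing $\Sigma_k$ with $\Gamma_k$ also gives
$$
\|S_{n,k}-S_{n,k-1}\|\le|\Sigma_n^{-1/2}\Delta_k|^2+2\varepsilon_n\sup_{j\ge n}\|S_{n,j}\|,
$$
which tends to zero uniformly in $k>n$. By Lemma A.1, these three pathwise limits imply (D), (N) and (R).

**Condition (M).** We use the standard truncation and stopping device of martingale limit theory [12]. For $k>n$, put
$$
d_k=\Sigma_n^{-1/2}\bigl(\Delta_k\mathbf 1\{|\Sigma_{k-1}^{-1/2}\Delta_k|\le1\}-\bar b_k\bigr).
$$
Let $\tau$ be the first $k\ge n$ at which $\|S_{n,k}\|>4$ or $\sum_{n<j\le k}|d_j|^2>m+1$. Set
$$
L_n=\sum_{n<k\le\tau}d_k,\qquad Q_n=\sum_{n<k\le\tau}d_kd_k^\top .
$$
The $d_k$ are martingale differences with $|d_k|\le4$ for $k\le\tau$, so $\operatorname{tr}Q_n\le m+17$. Hence $\mathbb E_nL_n=0$ and $\mathbb E_nL_nL_n^\top=\mathbb E_nQ_n$. By Burkholder's inequality, $\mathbb E_n|L_n|^4$ is bounded.

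On the path, (ii) shows that no truncation occurs once $n$ is large. By (i), (iii) and Cauchy–Schwarz, $\sum_{k>n}d_kd_k^\top\to I$. Thus $\tau=\infty$ for large $n$, $Q_n\to I$, and
$$
W_n-L_n=\Sigma_n^{-1/2}\sum_{k>n}\bar b_k\to0.
$$
Lemma A.1 gives $\mathbb E_nQ_n\to I$ and $W_n-L_n\xrightarrow{c}0$. This proves (M).

**The signed conditions.** Assume (S1)–(S4) and take $\Sigma_n$ from (9), with $\Sigma_0=I$. Then (iii) is (S4). Subtracting (S4) at consecutive indices gives $n^\gamma|\Delta_{n+1}|^2\to0$, which is (ii).

Put $\zeta_k=k^{\gamma/2}|\Delta_k|\mathbf 1\{|\Sigma_{k-1}^{-1/2}\Delta_k|>1\}$. Almost surely, only finitely many $\zeta_k$ are nonzero. Let $\tau_c$ be the first time their partial sums exceed the integer $c$. By (S3),
$$
\mathbb E\sum_{k\le\tau_c}\mathbb E_{k-1}\zeta_k=\mathbb E\sum_{k\le\tau_c}\zeta_k\le c+\mathbb E\sup_k\zeta_k<\infty .
$$
Almost surely $\tau_c=\infty$ for some $c$, so $\sum_k\mathbb E_{k-1}\zeta_k<\infty$. Therefore
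$$
n^{\gamma/2}\sum_{k>n}|b_k-\bar b_k|\le\sum_{k>n}\mathbb E_{k-1}\zeta_k\to0 .
$$
Together with (S2) and the first limit in (S1), this gives (i). ∎

### B.5 Proof of Theorem 5.5

Write $V'=(1-2^{-\gamma})V$. Appendix B.2 shows that $\mathcal L(D_k\mid\mathcal G_k)\to\mathcal N_m(0,V')$.

**The rate.** Put $\zeta_j=y_j+\gamma j$. This equals $\log_2|D_{2^j}|^2$ unless $D_{2^j}=0$, an event whose probability given $\mathcal G_{2^j}$ tends to zero. Let $H_j$ be the distribution function of $\zeta_j$ given $\mathcal G_{2^j}$, and let $H$ be that of $\log_2|x|^2$ under $\mathcal N_m(0,V')$. Since $V'\ne0$, $H$ is continuous and strictly increasing. Hence $H_j\to H$ uniformly.

For rational $c$, consider
$$
\frac1J\sum_{j<J}\bigl(\mathbf 1\{\zeta_j\le c\}-H_j(c)\bigr),\qquad\frac1J\sum_{j<J}\bigl(\mathbf 1\{\zeta_{j+J}\le\zeta_j-c\}-H_{j+J}(\zeta_j-c)\bigr).
$$
Since $\zeta_j$ is $\mathcal G_{2^{j+1}}$-measurable, each is an average of $J$ martingale differences bounded by $1$. By the Azuma–Hoeffding inequality, each exceeds $\eta$ in absolute value with probability at most $2e^{-J\eta^2/2}$. Both therefore tend to zero a.s.

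The first limit shows that the empirical law of $\zeta_0,\dots,\zeta_{J-1}$ converges to $H$. The second then gives
$$
\frac1J\#\{j<J:\zeta_j-\zeta_{j+J}\ge c\}\to\int H(z-c)\,dH(z).
$$
This limit is below $1/2$ for $c>0$ and above $1/2$ for $c<0$. Consequently
$$
J(\hat\gamma_n-\gamma)=\operatorname*{med}_{j<J}\,(\zeta_j-\zeta_{j+J})\to0,
$$
which is the first claim.

**The covariance.** It follows that $n^{\hat\gamma_n-\gamma}\to1$, and that $2^{j(\hat\gamma_n-\gamma)}\to1$ uniformly over $j<2J$. Let $u=e_a\pm e_b$. The same martingale argument shows that the empirical law of
$$
2^{j\gamma}(u^\top E_j)^2=(u^\top D_{2^j})^2,\qquad j<2J,
$$
converges to the law of $(u^\top V'u)\,\chi_1^2$. That law has the unique median $c_0\,u^\top V'u$, including when $u^\top V'u=0$. Hence $\hat q_n(u)\to u^\top Vu$, and polarisation gives $n^\gamma\hat\Sigma_n\to V$.

Since $\hat\Sigma_n$ is $\mathcal G_n$-measurable, the last claim follows from (1). ∎
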